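# Packing Trees and Fractional Packing: A Short Proof by Reciprocal Slacks

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given a fractional packing problem with $m$ constraints and an $r$-approximate block solver, we consider the task of finding a feasible solution of value at least $(1-\varepsilon)/r$ times the optimum. The task arises when Steiner trees are packed in a multicast network. Saad, Terlaky, Vannelli and Zhang proved that $O(m\varepsilon^{-2}\ln m)$ calls to the solver suffice. We give a short, self-contained proof of their theorem with the better bound $4m\varepsilon^{-2}$. The algorithm replaces multiplicative weights by a scalar form of the upper barrier of Batson, Spielman and Srivastava. Its analysis consists of one invariant and one averaging inequality. It needs no exponentials, no logarithms and no separate argument for the number of iterations. We apply the result to the linear programming relaxations of Steiner tree packing and of multicast routing and wavelength assignment.

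## 1 Introduction

A multicast session occupies a tree that joins its participants, and sessions that run at the same time compete for the bandwidth of the links. The *Steiner tree packing* problem asks for a most profitable set of sessions, with a tree for each, that respects the link capacities. Its linear programming (LP) relaxation is a *fractional packing problem* with few constraints and exponentially many variables. Such a program is accessed through a *block solver*, which receives prices for the constraints and returns a cheap column. Here a cheapest column corresponds to a minimum Steiner tree, so the solver must be allowed to err by a factor $r\ge1$.

Jain, Mahdian and Salavatipour [9] reduced fractional packing of Steiner trees on one terminal set to the minimum Steiner tree problem by the ellipsoid method. For general packing problems with $m$ constraints, the iteration bound of Plotkin, Shmoys and Tardos [12] depends on the numerical data. Garg and Könemann [7] obtained the data-independent bound $O(m\varepsilon^{-2}\ln m)$ with an exact solver. The main theorem of Saad, Terlaky, Vannelli and Zhang [13, Theorem 3.2] states that the same number of calls to an $r$-approximate solver gives the ratio $(1-\varepsilon)/r$. For min-max resource sharing, Jansen and Zhang [10] extended the logarithmic potential method of Grigoriadis and Khachiyan [8] to approximate solvers. They need $O(m(\ln m+\varepsilon^{-2}\ln\varepsilon^{-1}))$ calls in general, and $O(m(\ln m+\varepsilon^{-2}))$ calls for small approximation ratios. Recent work treats other access models, namely block oracles of bounded width [11] and matrix-vector products [6].

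The simplest earlier route to the theorem that we know is the exponential potential argument, in the style of Young [14] and of Arora, Hazan and Kale [2], with the factor $r$ carried along. It solves a recurrence that couples the potential to the objective value, takes logarithms and estimates them. It then bounds the number of iterations by a second argument.

Our contribution is a proof without these steps. In each iteration we raise all capacities by one unit and add a multiple of one column. The sum of the reciprocal slacks never increases (Lemma 3.1), and the objective gains at least a fixed amount (Lemma 3.2). After a prescribed number of iterations, at most $4m\varepsilon^{-2}$, we divide by the final capacity. This proves the theorem of [13] for all $r\ge1$ and $\varepsilon\in(0,1]$, and removes the factor $\ln m$.

The potential and the step rule come from the work of Batson, Spielman and Srivastava on spectral sparsification. Lemma 3.1 is a diagonal variant of their upper barrier shift [4, Lemma 3.3], which de Carli Silva, Harvey and Sato extended to matrices of arbitrary rank [5, Lemma 19]. Our bound on the sum of the prices corresponds to the first half of the proof of [4, Lemma 3.5]. The relation between this barrier and multiplicative weights is explained in [1, 5], and a similar change of potential removes a logarithm for adversarial bandits [3]. What we add is the observation that the linear form governing the step length can serve as the price vector of an approximate block solver. The objective then takes over the role of the lower barrier, and no matrix analysis remains. We are not aware of an earlier proof of the packing theorem along these lines. None of the cited results is used in our proofs.

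Section 2 formulates the tree packing problem. Section 3 contains the whole proof of the main theorem and can be read on its own. Sections 4 and 5 give the two network applications, and Section 6 concludes.

## 2 Linear Programming Formulation

Let $G=(V,E)$ be a connected undirected graph with edge capacities $u_e>0$. Let $S_1,\dots,S_K\subseteq V$ be requests with weights $w_k>0$, and let $\mathcal T_k$ be the set of trees in $G$ that contain $S_k$. As in [13], the *fractional Steiner tree packing problem* is

$$
\begin{array}{rll}
\max & \sum_{k=1}^K w_k\sum_{T\in\mathcal T_k}x_k(T) & \\
\text{s.t.} & \sum_{k=1}^K\sum_{T\in\mathcal T_k:\,e\in T}x_k(T)\le u_e, & e\in E;\\
& \sum_{T\in\mathcal T_k}x_k(T)\le 1, & k=1,\dots,K;\\
& x\ge0. &
\end{array}
\tag{1}
$$

The variable $x_k(T)$ is the fraction of request $k$ that is routed on $T$. The program has $|E|+K$ packing constraints, and all its coefficients are nonnegative.

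## 3 Barrier Algorithm for Fractional Packing Problems

A fractional packing problem has the form

$$
\mathcal{OPT}=\max\{c^Tx \mid Ax\le b,\ x\ge0\}, \tag{2}
$$

where $b\in\mathbb R^m$ and $c\in\mathbb R^n$ are positive and $A$ is a nonnegative $m\times n$ matrix. Its columns $A_j$ are assumed nonzero, since otherwise (2) is unbounded. Given a positive price vector $y\in\mathbb R^m$, an *$r$-approximate block solver* $ABS(y)$ returns an index $q$, with its column, such that

$$
\frac{y^TA_q}{c_q}\le r\,\frac{y^TA_j}{c_j}\qquad\text{for all } j. \tag{3}
$$

We may assume that $b$ is the all-ones vector $\mathbf 1$: divide row $i$ by $b_i$, and pass the prices $y_i/b_i$ to the original solver.

The algorithm is given in Table 1. It keeps a vector $x$ and a common capacity $t$. We call $t-(Ax)_i$ the *slack* of row $i$, and we call the sum of the reciprocal slacks the *potential*. The price of a row has two terms. The first prevents a step from exhausting the slack. The second is the derivative of the potential with respect to $(Ax)_i$, normalized so that these terms sum to one.

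$$
\boxed{
\begin{array}{l}
h=\lfloor 2/\varepsilon\rfloor,\quad x=0,\quad t=mh;\\
\textbf{repeat } mh^2 \textbf{ times}\\
\qquad t=t+1;\\
\qquad s=t\mathbf 1-Ax,\quad \sigma=\sum_i 1/s_i^2;\\
\qquad y_i=1/s_i+1/(\sigma s_i^2)\quad\text{for } i=1,\dots,m;\\
\qquad q=ABS(y);\\
\qquad x_q=x_q+1/(y^TA_q);\\
\textbf{return } x/t.
\end{array}}
$$

Table 1: Barrier algorithm for (2) with $b=\mathbf 1$.

**Lemma 3.1** *Initially and after every iteration, all slacks are positive and the potential is at most $1/h$.*

**Proof:** Initially all $m$ slacks equal $mh$. Suppose that the claim holds before an iteration. The slacks at that moment are $s_i-1>0$, so $y$ is positive. The iteration adds the nonzero vector $z=A_q/(y^TA_q)\ge0$ to $Ax$, and the new slacks are $s_i-z_i$. The identity $y^Tz=1$ reads

$$
\sum_i\frac{z_i}{s_i}+\gamma=1,\qquad\text{where}\quad \gamma=\frac1\sigma\sum_i\frac{z_i}{s_i^2}>0 .
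$$

Hence $z_i/s_i\le1-\gamma$, that is, $s_i-z_i\ge\gamma s_i>0$ for every $i$. Therefore

$$
\sum_i\Big(\frac1{s_i-z_i}-\frac1{s_i}\Big)
=\sum_i\frac{z_i}{s_i(s_i-z_i)}
\le\frac1\gamma\sum_i\frac{z_i}{s_i^2}
=\sum_i\frac1{s_i^2}
\le\sum_i\Big(\frac1{s_i-1}-\frac1{s_i}\Big).
$$

So the potential does not increase. □

**Lemma 3.2** *Every iteration increases $c^Tx$ by at least $\dfrac{h}{h+1}\cdot\dfrac{\mathcal{OPT}}{r}$.*

**Proof:** The increase is $g=c_q/(y^TA_q)$, and (3) says that $c_j\le rg\,y^TA_j$ for all $j$. For an optimal solution $x^*$ we get

$$
\mathcal{OPT}=c^Tx^*\le rg\,y^TAx^*\le rg\sum_i y_i
=rg\Big(\sum_i\frac1{s_i}+1\Big)\le rg\Big(\frac1h+1\Big).
$$

The last step follows from Lemma 3.1, applied to the previous slacks $s_i-1$. □

**Theorem 3.1** *For every $r\ge1$ and $\varepsilon\in(0,1]$, the algorithm returns a feasible solution of (2) with value at least $(1-\varepsilon)\mathcal{OPT}/r$. It performs at most $4m\varepsilon^{-2}$ iterations, each with one call to the $r$-approximate block solver.*

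**Proof:** There are $mh^2\le4m\varepsilon^{-2}$ iterations, and at the end $t=mh(h+1)$. The vector $x/t$ is feasible by Lemma 3.1. By Lemma 3.2 and $h+1>2/\varepsilon$, its value is at least

$$
\frac{mh^2}{mh(h+1)}\cdot\frac h{h+1}\cdot\frac{\mathcal{OPT}}r
=\Big(1-\frac1{h+1}\Big)^2\,\frac{\mathcal{OPT}}r
\ge(1-\varepsilon)\frac{\mathcal{OPT}}r. \qquad\square
$$

Theorem 3.1 contains Theorem 3.2 of [13], and it does not need the hypothesis $A_{i,j}\le b_i$ made there. The algorithm uses neither $r$ nor an estimate of $\mathcal{OPT}$. If we store $Ax$ and the list of increments of $x$, an iteration costs $O(m)$ arithmetic operations besides the call to the solver.

**Comparison with the exponential proof.** In the shortest form known to us, that proof takes $\delta$ of order $\varepsilon$, uses the prices $y_i=(1+\delta)^{(Ax)_i}$, and stops when $\Lambda=\max_i(Ax)_i$ reaches a threshold. It has five steps.

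1. Compare the returned column with $x^*$ by averaging.
2. Scale the step by its bottleneck row, and bound the change of $\sum_i y_i$ using $(1+\delta)^z\le1+\delta z$ for $0\le z\le1$.
3. Solve the resulting recurrence using $1+v\le e^v$, to get $(1+\delta)^\Lambda\le m\exp(r\delta\,c^Tx/\mathcal{OPT})$.
4. Take logarithms, estimate $\ln(1+\delta)$ from below, and choose the threshold so that it absorbs $\ln m$.
5. Count the iterations by charging each one to its bottleneck row.

Lemma 3.2 is step 1, and Lemma 3.1 takes the place of step 2. At the cost of a second term in the prices, steps 3 to 5 are replaced by the single product in Theorem 3.1. The reason is that feasibility and profit are now separated. Lemma 3.1 holds for any sequence of columns and does not involve $c$, $r$ or $\mathcal{OPT}$, while the bound in Lemma 3.2 is the same in every iteration.

**Remark on precision.** Like [13], we count iterations and arithmetic operations. For rational data the numbers can also be kept short. Round each step length down to $1+\lceil\log_2(h+1)\rceil$ significant binary digits. A shorter step leaves slacks at least as large, so Lemma 3.1 still holds. Lemma 3.2 loses one more factor $h/(h+1)$, and the choice $h=\lfloor3/\varepsilon\rfloor$ restores the ratio with at most $9m\varepsilon^{-2}$ iterations. Since $1/t\le y_i\le2$, the unrounded step lies between $1/(2\|A_q\|_1)$ and $t/\|A_q\|_1$. Thus the entries of $x$, and those of $s$ and $y$ computed from it, have length polynomial in $m$, $1/\varepsilon$ and the largest length of an input number.

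## 4 Algorithm for the Fractional Steiner Tree Packing Problem

From now on $m=|E|$. We assume an $r$-approximation algorithm for the minimum Steiner tree problem that takes at most $\beta\ge m$ operations on $G$ and on its subgraphs. The block solvers in this section and the next are those of [13].

**Theorem 4.1** *For every $\varepsilon\in(0,1]$, a $(1-\varepsilon)/r$-approximate solution of (1) can be computed in $O((m+K)K\varepsilon^{-2}\beta)$ operations.*

**Proof:** Let $y_e$ and $y_k$ be the prices of the edge and request constraints, and write $y(T)=\sum_{e\in T}y_e$. The column of $x_k(T)$ has price-to-profit ratio $(y(T)+y_k)/w_k$. For each $k$, run the Steiner tree algorithm with terminals $S_k$ and lengths $y_e$, and let $T_k$ be its output. Since $r\ge1$ and $y_k>0$,

$$
\frac{y(T_k)+y_k}{w_k}\le r\,\frac{y(T)+y_k}{w_k}\qquad\text{for all }T\in\mathcal T_k. \tag{4}
$$

So the best of these $K$ columns satisfies (3), and it is found in $O(K\beta)$ operations. Now apply Theorem 3.1 with $m+K$ constraints. □

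## 5 Fractional Routing and Wavelength Assignment in Optical Networks

In an optical network each tree also receives one of $L$ wavelengths. Let $u_{e,l}$ be the number of fibers of edge $e$ on which wavelength $l$ is available. Let $G_l=(V,E_l)$ consist of the edges with $u_{e,l}>0$, and let $\mathcal T_{k,l}$ be the set of trees in $G_l$ that contain $S_k$. After the variables forced to zero are deleted, the relaxation studied in [13] is

$$
\begin{array}{rll}
\max & \sum_k w_k\sum_l\sum_{T\in\mathcal T_{k,l}}x_k(T,l) & \\
\text{s.t.} & \sum_k\sum_{T\in\mathcal T_{k,l}:\,e\in T}x_k(T,l)\le u_{e,l}, & l=1,\dots,L,\ e\in E_l;\\
& \sum_l\sum_{T\in\mathcal T_{k,l}}x_k(T,l)\le1, & k=1,\dots,K;\\
& x\ge0. &
\end{array}
\tag{5}
$$

**Theorem 5.1** *Given the Steiner tree algorithm of Section 4 and $\varepsilon\in(0,1]$, a $(1-\varepsilon)/r$-approximate solution of (5) can be computed in $O((mL+K)KL\varepsilon^{-2}\beta)$ operations.*

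**Proof:** Consider the pairs $(k,l)$ for which $S_k$ lies in one component of $G_l$. If there are none, the optimum is zero. Otherwise, for each such pair run the Steiner tree algorithm in $G_l$, using the prices $y_{e,l}$ of the capacity constraints as lengths. Inequality (4) holds for each pair, with these lengths and with $\mathcal T_{k,l}$ in place of $\mathcal T_k$. Hence the best of the at most $KL$ columns satisfies (3), and it is found in $O(KL\beta)$ operations. Theorem 3.1, with at most $mL+K$ constraints, completes the proof. □

## 6 Conclusion

We have proved the fractional packing theorem of [13] from one invariant on reciprocal slacks and one averaging inequality. The proof also removes the logarithmic factor from Theorems 3.2, 4.1 and 6.1 of that paper. For fixed $r$ and $\varepsilon<1$, linear dependence on $m$ is best possible among algorithms that use only columns returned by the solver. Indeed, if $A$ is the identity matrix and $b=c=\mathbf 1$, then at least $(1-\varepsilon)m/r$ columns are needed.

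The rounding and integrality results of [13] are separate statements and are not treated here. Multiplicative prices also retain one practical advantage: they only increase, and only on the rows that the chosen column uses. It would be interesting to know whether the prices in Table 1 can be updated as sparingly without increasing the order of the number of calls.

## References

[1] Z. Allen-Zhu, Z. Liao and L. Orecchia, Spectral sparsification and regret minimization beyond matrix multiplicative updates, *Proceedings of STOC 2015*, 237-245.

[2] S. Arora, E. Hazan and S. Kale, The multiplicative weights update method: a meta-algorithm and applications, *Theory of Computing*, 8 (2012), 121-164.

[3] J.-Y. Audibert and S. Bubeck, Minimax policies for adversarial and stochastic bandits, *Proceedings of COLT 2009*.

[4] J. Batson, D. A. Spielman and N. Srivastava, Twice-Ramanujan sparsifiers, *SIAM J. Comput.*, 41 (2012), 1704-1721. Lemma numbers refer to arXiv:0808.0163.

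[5] M. K. de Carli Silva, N. J. A. Harvey and C. M. Sato, Sparse sums of positive semidefinite matrices, *ACM Trans. Algorithms*, 12 (2016). Lemma numbers refer to arXiv:1107.0088.

[6] J. Diakonikolas and G. Kornowski, Nearly-tight oracle complexity of packing and covering linear programs, arXiv:2611.30805 (2026).

[7] N. Garg and J. Könemann, Faster and simpler algorithms for multicommodity flow and other fractional packing problems, *Proceedings of FOCS 1998*, 300-309.

[8] M. D. Grigoriadis and L. G. Khachiyan, Coordination complexity of parallel price-directive decomposition, *Math. Oper. Res.*, 21 (1996), 321-340.

[9] K. Jain, M. Mahdian and M. R. Salavatipour, Packing Steiner trees, *Proceedings of SODA 2003*, 266-274.

[10] K. Jansen and H. Zhang, Approximation algorithms for general packing problems and their application to the multicast congestion problem, *Math. Program.*, 114 (2008), 183-206.

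[11] V. Kolmogorov, Multiplicative weights for mixed block constraints and maximum multicommodity flow, arXiv:2611.01920 (2026).

[12] S. A. Plotkin, D. B. Shmoys and É. Tardos, Fast approximation algorithms for fractional packing and covering problems, *Math. Oper. Res.*, 20 (1995), 257-301.

[13] M. Saad, T. Terlaky, A. Vannelli and H. Zhang, Packing trees in communication networks, AdvOl-Report No. 2005/13, McMaster University, 2005.

[14] N. E. Young, Sequential and parallel algorithms for mixed packing and covering, *Proceedings of FOCS 2001*, 538-546; arXiv:cs/0205039.
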